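# Strategic Data Sharing between Many Competitors

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms that pool their training data improve their own models, but also those of their rivals. For two firms, Tsoy and Konstantinov (2023) showed that pooling pays off exactly when the partner's share of the data exceeds a threshold, which is lower for less similar products and harder learning tasks. For more firms, they examined these effects by simulation. We extend their theorem to any number of firms with arbitrary dataset sizes, under both quantity and price competition. Whether the whole industry shares its data depends on the datasets only through the share of the smallest firm. Under quantity competition, the critical share equals the two-firm threshold, however many firms there are. A second threshold determines when nobody shares. We also study large markets, where neither extreme occurs, and prove that $m$ firms with comparable datasets split into $\Theta(\log\log m)$ coalitions. For the parametric learning rate, we find the exact leading constant.

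## 1 Introduction

The most useful source of additional data for a company is often a competitor, which serves similar customers and solves the same prediction problem. Access to this data has a price, since the competitor's model also improves. Whether firms share data therefore depends on the market in which they later meet.

Tsoy and Konstantinov (2023) made this trade-off precise by combining a standard oligopoly model with power-law learning curves. Their main theorem concerns two firms. A firm gains from pooling if and only if its rival holds a sufficiently large share of the data. The required share grows with the similarity of the products and with the simplicity of the task, and it is higher when firms set prices than when they set quantities.

With more firms, a coalition can also profit from keeping some rivals out, and this profit depends on how the excluded firms regroup. Tsoy and Konstantinov proposed a sequential game for this situation and solved it numerically for three to five firms. The average coalition size in their experiments followed the two-firm trends, but they proved no counterpart of their theorem for this game.

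**Our contributions.** We prove such a counterpart for every number of firms $m$ (Theorem 1). We give sharp conditions for both full sharing and no sharing. Their thresholds keep all three monotonicity properties, and the case $m=2$ recovers the earlier theorem. For three firms, this proves the experimentally observed trends for each profile of datasets separately.

We then turn to the outcomes between the two extremes. If dataset sizes are comparable and the learning error decays as $n^{-\beta}$, the average coalition has $\Theta(m/\log\log m)$ members (Theorem 2). For $\beta=1$, the number of coalitions is $(1+o(1))\log_2\ln m$. Finally, we extend the full-sharing criterion to heterogeneous data, general convex learning curves, and logit demand.

## 2 Related work

**Data sharing under competition.** The closest work is Tsoy and Konstantinov (2023), from which we take the model and the game. Their supplementary material also has results for many firms. It exhibits a partition in the $\alpha$-core, compares universal sharing with no sharing, and studies a treaty with open membership. These results do not describe the outcome of the sequential game. Werner et al. (2024), Huang et al. (2024), and Meng et al. (2024) analyze other models with two firms.

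Two recent papers allow many firms and partial sharing, with payoffs based on market shares. Tang et al. (2026) study when exact or approximate core-stable exchanges exist. Colin-Mourre et al. (2026) design Pareto-optimal and strategyproof contracts, and observe empirically that harder tasks increase the gains. Donahue and Kleinberg (2021) study stable learning coalitions without market competition. To our knowledge, neither our many-firm criteria nor our count of coalitions appears in this literature.

**Coalition formation and bargaining.** The motive to exclude rivals from a cost-reducing alliance goes back to Bloch (1995). In his model, identical firms have costs that fall linearly with the size of their association, and at most two associations form. Belleflamme (2000) considers asymmetric firms under open membership. Bloch (1996) develops sequential coalition formation in general, and Ray and Vohra (2001) bound the number of coalitions logarithmically in a public goods model. Our Lemma 2 adapts the argument of Ali et al. (2023) that an agenda setter with enough proposals reaches an outcome that it cannot improve on.

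## 3 Data-sharing problem

This section recalls the model of Tsoy and Konstantinov (2023) and states two lemmas about it. All proofs are in Appendix A.

### 3.1 Market model

The set of firms is $N=\{1,\dots,m\}$, where $m\ge2$. Prices and quantities are linked by the linear demand system (Dixit, 1979)
$$p_i=1-q_i-\gamma\sum_{j\ne i}q_j,\qquad \gamma\in\Big(-\frac1{m-1},\,1\Big).\tag{1}$$
A larger $\gamma$ means more similar products. Firm $i$ has expected marginal cost $c_i$ and maximizes $(p_i-c_i)q_i$ by choosing either its quantity (Cournot competition) or its price (Bertrand competition).

### 3.2 Data impact model

The dataset sizes are $n_1\ge\dots\ge n_m>0$, and we write $n_S=\sum_{i\in S}n_i$. The firms form a partition $P$, and each coalition pools its data. A member of a coalition $S$ has cost
$$c_i=a+b\,e(n_S),\qquad e(n)=n^{-\beta},\quad \beta\in(0,1].$$
We call $e(n_S)$ its *error*. A smaller $\beta$ describes a harder task. As in the original model, $a<1$, and $b>0$ is small enough that all firms produce under every partition.

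For a family $P$ of disjoint coalitions and a firm $i\in S\in P$, define
$$T(P)=\sum_{B\in P}|B|\,e(n_B),\qquad u_i(P)=-e(n_S)+\rho\,T(P),\tag{2}$$
where
$$\rho=\frac{\gamma}{1+\eta+\gamma(m-1)},\qquad \eta_{\rm Cournot}=1,\qquad \eta_{\rm Bertrand}=1-\frac{\gamma^2(m-1)}{1+\gamma(m-2)}.$$
The next lemma restates the standard market equilibrium in these terms.

**Lemma 1.** *The profit of firm $i$ under a partition $P$ of $N$ is a strictly increasing function of $u_i(P)$. Moreover, $0<\eta\le1$, $\rho$ has the sign of $\gamma$, and $\rho<1/m$.*

### 3.3 Collaboration scheme

Let $R$ be the set of firms still in the game, initially $N$. The firm $\ell=\min R$, which has the most data, is the *proposer*. It may make up to $2^{|R|-1}$ offers. An offer is a set $S$ with $\ell\in S\subseteq R$, and the other members of $S$ answer in turn. If all accept, $S$ becomes a coalition and the game continues on $R\setminus S$. The solution concept is subgame perfect equilibrium.

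The original description leaves some details open, which we fix as follows. A proposer that runs out of offers leaves alone. A rejected offer may be repeated (Appendix B.3 treats a version without repetition). An indifferent invitee accepts, and a proposer breaks ties between its final coalitions by an arbitrary fixed order. The tie-breaking rules matter only if some firm is indifferent between two partitions.

By (2), the coalitions that have already left add a constant to the payoffs $u_i$ of the remaining firms. Hence the equilibrium partition of $R$ depends only on $R$. We denote it by $P_R$, with $P_\emptyset=\emptyset$, so the outcome of the game is $P_N$. Our proofs use only the following property of these partitions.

**Lemma 2.** *For every nonempty $R\subseteq N$ and every $S\subseteq R$ containing $\min R$, some $j\in S$ satisfies*
$$u_j(P_R)\ge u_j\big(\{S\}\cup P_{R\setminus S}\big).$$

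## 4 Data sharing between many firms

Let $\gamma>0$, and suppose that a coalition $S$ of $s-1$ firms admits a stand-alone firm $j$, while all other coalitions stay the same. With $n=n_S+n_j$, the payoff $u_i$ of each $i\in S$ changes by
$$\big(1-(s-1)\rho\big)\big(e(n_S)-e(n)\big)-\rho\big(e(n_j)-e(n)\big).\tag{3}$$
Accordingly, for $2\le s\le m$, we define $x_s\in(0,1/2)$ as the unique solution of
$$\frac{(1-x)^{-\beta}-1}{x^{-\beta}-1}=\kappa_s,\qquad \kappa_s=\frac{\rho}{1-(s-1)\rho}=\frac{\gamma}{1+\eta+\gamma(m-s)}.\tag{4}$$
Although (3) describes a single admission, it determines both extreme outcomes of the whole game.

**Theorem 1.** *Consider $m\ge2$ firms under Cournot or Bertrand competition. If $\gamma\le0$, every firm strictly prefers the grand coalition $\{N\}$ to every other partition, and $P_N=\{N\}$. If $\gamma>0$, the following statements hold.*

*(a) **Admission.** The members of a coalition $S$ of $s-1$ firms gain from admitting a stand-alone firm $j$ if and only if $n_j/(n_S+n_j)>x_s$.*

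*(b) **Full sharing.** If $n_m/n_N>x_m$, every firm strictly prefers $\{N\}$ to every other partition, and $P_N=\{N\}$. If $n_m/n_N<x_m$, all other firms strictly gain from excluding firm $m$, and $P_N\ne\{N\}$.*

*(c) **No sharing.** Let $\xi=\max_{i<m}\,n_{i+1}/(n_i+n_{i+1})$. If $\xi<x_2$, then $P_N$ consists of singletons. If $\xi>x_2$, it does not.*

*Furthermore, the thresholds satisfy:*

1. *$x_s$ is strictly increasing in $\gamma$.*
2. *$x_s$ is strictly larger under Bertrand than under Cournot competition.*
3. *$x_s$ is strictly increasing in $\beta$.*
4. *The full-sharing threshold $x_m$ does not depend on $m$ under Cournot competition, and is strictly increasing in $m$ under Bertrand competition.*

**Discussion.** For $m=2$, the constant $\kappa_2$ equals $\gamma/2$ (Cournot) or $\gamma/(2-\gamma^2)$ (Bertrand). The case $\gamma\le0$, part (a), and properties 1–3 then give Theorem 1 of Tsoy and Konstantinov (2023). For every $m$, parts (b) and (c) show that *weaker competition and harder tasks enlarge the set of markets with full sharing and shrink the set with no sharing*.

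The profit comparisons in (b) do not depend on the bargaining protocol. Above the threshold, no group gains by leaving, whatever the outsiders do. Below it, $m-1$ firms gain by leaving, and the single outsider has nobody to regroup with. So the same threshold decides whether the grand coalition is in the core, for any beliefs of the deviating firms about how the others will group.

The decisive firm is the smallest one. For example, take Cournot competition with $\beta=1$ and $\gamma=1/8$, so that $x_m=1/5$. Three firms holding 56%, 22%, and 22% of the data pool all of it, while three firms holding 41%, 41%, and 18% do not. Since $n_m/n_N\le1/m$, full sharing also requires $m\le1/x_m$. For Cournot competition with $\beta=1$, this reads $m\le1+\sqrt{2/\gamma}$.

With three firms, every outcome other than the two extremes has exactly two coalitions. This gives the following consequence of Theorem 1.

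**Corollary 1.** *Let $m=3$, fix the dataset sizes, and leave out the parameter values with $n_3/n_N=x_3$ or $\xi=x_2$. The average coalition size in equilibrium is non-increasing in $\gamma$ and in $\beta$. It is at least as large under Cournot as under Bertrand competition.*

## 5 Data sharing in large markets

By Theorem 1, a market with $\gamma>0$ and many firms never reaches full sharing. We now quantify how fragmented it becomes.

**Theorem 2.** *Fix $\gamma\in(0,1)$, $\beta\in(0,1]$, $\Lambda\ge1$, and the type of competition. As $m\to\infty$, uniformly over dataset sizes with $n_1\le\Lambda n_m$, the number of coalitions $K=|P_N|$ satisfies*
$$(1-o(1))\,\frac{\ln\ln m}{\ln(1+1/\beta)}\ \le\ K\ \le\ (1+o(1))\,\frac{\ln\ln m}{\ln(1+\beta)}.$$
*In particular, the average coalition size is $\Theta(m/\log\log m)$, and $K=(1+o(1))\log_2\ln m$ when $\beta=1$.*

**Discussion.** The lower bound comes from repeated exclusion. A large coalition loses little by leaving out a small group, and gains from that group's high costs. The excluded group then does the same to a much smaller one. The upper bound holds because small coalitions of similar size would merge, which forces their sizes to fall doubly exponentially. Thus *the number of coalitions is unbounded, but it grows extremely slowly*. This differs from the linear costs of Bloch (1995), which give at most two associations. For $\beta=1$, product similarity and the type of competition do not affect the leading term, although they are decisive in small markets.

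## 6 Conclusion

We extended the two-firm threshold theorem for data sharing to any number of competitors. Full sharing is governed by the data share of the smallest firm, and the absence of sharing by the two firms whose datasets are closest in ratio. Both thresholds respond to competition and task difficulty as in a duopoly. In large markets of comparable firms, the number of coalitions is doubly logarithmic.

**Limitations and future work.** The two constants in Theorem 2 differ for $\beta<1$, and we do not know the exact one. For $m\ge4$, we prove monotonicity of the two extreme outcomes, but not of the number of coalitions. Our statements about $P_N$ concern the protocols of Section 3.3 and Appendix B.3. Finally, we keep the assumption that no firm exits the market. In Theorem 2, this requires $b\,e(n_m)/(1-a)$ to be of order at most $1/m$, so allowing exit is a natural next step.

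# Supplementary Material

Appendix A proves the results of the main text. Appendix B changes the data model, the demand system, and the protocol in turn.

## A Proofs

### A.1 Proof of Lemma 1

We have
$$\eta_{\rm Bertrand}=\frac{(1-\gamma)(1+\gamma(m-1))}{1+\gamma(m-2)}\in(0,1],$$
and inverting (1) gives $\partial q_i/\partial p_i=-1/\eta_{\rm Bertrand}$. Under both types of competition, a firm's profit is therefore strictly concave in its own action, with first-order condition $p_i-c_i=\eta q_i$. Substituting into (1) gives
$$(1+\eta-\gamma)q_i+\gamma\sum_jq_j=1-c_i.$$
Summing over $i$ yields $\gamma\sum_jq_j=\rho\sum_j(1-c_j)$. Hence
$$(1+\eta-\gamma)q_i=(1-m\rho)(1-a)+b\,u_i(P).$$
The profit is $\eta q_i^2$ with $q_i>0$, so it increases with $u_i(P)$. The denominator of $\rho$ is positive and exceeds $m\gamma$ by $1+\eta-\gamma>0$, which proves the claims about $\rho$. ∎

### A.2 Proof of Lemma 2

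For an offer $S$, write $Q_S=\{S\}\cup P_{R\setminus S}$. The proposer $\ell$ ranks the offers strictly, first by $u_\ell(Q_S)$ and then by the fixed order. Let $S_k$ be the coalition it ends up in when it has $k$ offers left, so that $S_0=\{\ell\}$.

With $k+1$ offers left, a rejection leads to $S_k$. An offer $S$ is therefore accepted exactly when $u_j(Q_S)\ge u_j(Q_{S_k})$ for all $j\in S\setminus\{\ell\}$. In particular, $S_k$ itself is accepted. So $S_{k+1}=\phi(S_k)$, where $\phi(S')$ is the proposer's top-ranked offer among those accepted against $S'$.

Each application of $\phi$ either fixes an offer or moves strictly up the ranking. There are $2^{|R|-1}$ offers, so the equilibrium coalition $S^*=S_{2^{|R|-1}}$ is a fixed point of $\phi$. If all members of some offer $S$ strictly preferred $Q_S$ to $Q_{S^*}=P_R$, then $S$ would be accepted against $S^*$ and ranked above it. This is a contradiction. ∎

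### A.3 Proof of Theorem 1

Applying Lemma 2 with $S=R=N$ shows that $P_N=\{N\}$ whenever every firm strictly prefers $\{N\}$ to all other partitions. If $\gamma\le0$, then $\rho\le0$. Any partition other than $\{N\}$ raises every firm's error, and so lowers every $u_i$. This settles the case $\gamma\le0$, and from now on $\gamma>0$.

**Part (a).** Denote the left-hand side of (4) by $\psi_\beta(x)$. It is continuous and strictly increasing on $(0,1)$, tends to $0$ as $x\to0$, and equals $1$ at $x=1/2$. Since $0<\kappa_s<1$, the threshold $x_s\in(0,1/2)$ is well defined. The change (3) is a positive multiple of $\psi_\beta(n_j/n)-\kappa_s$, so it has the sign of $n_j/n-x_s$.

**Part (b).** Put $\delta=e(n_N-n_m)-e(n_N)$ and $\Delta=e(n_m)-e(n_N)$. First let $n_m/n_N>x_m$, that is, $\delta>\kappa_m\Delta$. Take a partition $P\ne\{N\}$ and a firm $i\in S\in P$, and let $k=m-|S|\ge1$.

Since $n_S\le n_N-kn_m$ and $e$ is decreasing and convex, $e(n_S)-e(n_N)\ge k\delta$. Each of the $k$ firms outside $S$ has error at most $e(n_m)$. Therefore,
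$$\begin{aligned}u_i(P)-u_i(\{N\})&\le-(1-\rho|S|)\big(e(n_S)-e(n_N)\big)+\rho k\Delta\\&\le k\big(1-(m-1)\rho\big)(\kappa_m\Delta-\delta)<0.\end{aligned}$$

Now let $n_m/n_N<x_m$. Then (3) is negative for $S=N\setminus\{m\}$ and $j=m$, so all members of $S$ strictly prefer $\{S,\{m\}\}$ to $\{N\}$. Lemma 2, applied to this $S$ and $R=N$, rules out $P_N=\{N\}$.

**Part (c).** Let $\xi<x_2$. For $i<j$, we have $n_j/(n_i+n_j)\le n_{i+1}/(n_i+n_{i+1})<x_2$, which means
$$e(n_i)-e(n_i+n_j)<\kappa_2\big(e(n_j)-e(n_i+n_j)\big).$$
We show by induction on $|R|$ that $P_R$ consists of singletons. Let $\ell=\min R$, and let $S\ne\{\ell\}$ be an offer. By convexity and the inequality above,
$$e(n_\ell)-e(n_S)\le\sum_{j\in S\setminus\{\ell\}}\big(e(n_\ell)-e(n_\ell+n_j)\big)<\kappa_2\sum_{j\in S\setminus\{\ell\}}\big(e(n_j)-e(n_S)\big).$$
By the induction hypothesis, the firms outside the proposer's coalition stay alone. So forming $S$ instead of $\{\ell\}$ changes $u_\ell$ by
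$$(1-\rho)\big(e(n_\ell)-e(n_S)\big)-\rho\sum_{j\in S\setminus\{\ell\}}\big(e(n_j)-e(n_S)\big).$$
This is negative because $\kappa_2=\rho/(1-\rho)$. Lemma 2 for the offer $\{\ell\}$ shows that $\ell$ stays alone, which completes the induction.

Conversely, let $n_{i+1}/(n_i+n_{i+1})>x_2$, and suppose that $P_N$ consists of singletons. Then the game passes through every set $\{k,\dots,m\}$, and each of them splits into singletons. Take $R=\{i,\dots,m\}$ and $S=\{i,i+1\}$. Both members of $S$ strictly gain from this offer by (a), since also $n_i/(n_i+n_{i+1})\ge1/2>x_2$. This contradicts Lemma 2.

**Properties 1, 2, and 4.** The threshold $x_s$ is a strictly increasing function of $\kappa_s$, and
$$\frac1{\kappa_s}=\frac2\gamma+m-s-\begin{cases}0&\text{(Cournot)},\\[2pt] \dfrac{\gamma(m-1)}{1-\gamma+\gamma(m-1)}&\text{(Bertrand)}.\end{cases}$$
The last fraction is positive and strictly increasing in both $\gamma$ and $m$. This gives properties 1 and 2, and setting $s=m$ gives property 4.

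**Property 3.** Let $\beta'>\beta$ and $x<1/2$. Put $A=(1-x)^{-\beta}$ and $B=x^{-\beta}$, so that $1<A<B$. Strict convexity of $t\mapsto t^{\beta'/\beta}$ gives
$$\frac{A^{\beta'/\beta}-1}{A-1}<\frac{B^{\beta'/\beta}-1}{B-1},$$
that is, $\psi_{\beta'}(x)<\psi_\beta(x)$. Since $\kappa_s$ does not depend on $\beta$, the solution of (4) increases. ∎

### A.4 Proof of Theorem 2

Rescaling the datasets multiplies all $u_i$ by the same positive constant, so we may assume $n_N=1$. Then $1/(\Lambda m)\le n_i\le\Lambda/m$. Since $0<\eta\le1$, we also have $\gamma/(2m)\le\rho\le1/m$. With $\lambda=\gamma/(2\Lambda)$, every set of firms $B$ satisfies
$$\lambda n_B\le\rho|B|\le\Lambda n_B.\tag{5}$$
By (5) and concavity, a family $P$ of at most $k$ coalitions with total data $y$ satisfies
$$\rho T(P)\le\Lambda\sum_{B\in P}n_B^{1-\beta}\le\Lambda k^\beta y^{1-\beta}.\tag{6}$$
For $0<z\le y$, the mean value theorem gives
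$$\beta(y-z)y^{-1-\beta}\le e(z)-e(y)\le\beta(y-z)z^{-1-\beta}.\tag{7}$$
All constants below are independent of $m$ and of the dataset sizes.

**Step 1: there are few small coalitions.** Let $z_1\ge\dots\ge z_K$ be the amounts of data of the coalitions in $P_N$, and let $y_k=z_k+\dots+z_K$. Fix $k$. Let $U$ be the union of the coalitions numbered $k,\dots,K$, and let $R$ be the set of remaining firms just before the earliest of them forms. Then $\min R\in U\subseteq R$ and $P_R\subseteq P_N$.

By (6), every $j\in U$ has $u_j(P_R)\le-e(z_k)+\Lambda K^\beta$. The offer $U$ would give it at least $-e(y_k)$. Lemma 2 therefore implies
$$e(z_k)-e(y_k)\le\Lambda K^\beta.\tag{8}$$

Put $v_k=\Lambda(Ky_k)^\beta/\beta$. For $k<K$, inequalities (7) and (8) give $y_{k+1}\le v_ky_k$, and hence $v_{k+1}\le v_k^{1+\beta}$. Since $v_K\ge1/(\Lambda m)$, it follows that $1/v_{K-i}\le(\Lambda m)^{(1+\beta)^{-i}}$. Substituting $e(y_k)=\Lambda K^\beta/(\beta v_k)$ into (8), we obtain
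$$z_{K-i}^{-\beta}\le\frac{2\Lambda}{\beta}\,K^\beta\,(\Lambda m)^{(1+\beta)^{-i}},\qquad 0\le i<K.\tag{9}$$

Let $J=\lceil\ln\ln(\Lambda m)/\ln(1+\beta)\rceil$ and $c=(\beta/(6\Lambda))^{1/\beta}$. Call a coalition *large* if it holds at least $c/K$ data. For $i\ge J$, the last factor in (9) is below $3$, so $z_{K-i}\ge c/K$. Thus at most $J$ coalitions are not large.

**Step 2: there are few large coalitions.** Now list the coalitions in the order in which they form. Consider a run of at most $h$ consecutive coalitions with union $U$. Let $y=n_U$, let $z$ be the largest amount of data of a coalition in the run, and let $R$ be the set of remaining firms before the run.

The partition $P_R$ consists of the run and $P_{R\setminus U}$. So the term $\rho T(P_{R\setminus U})$ cancels when we apply Lemma 2 to the offer $U$, and (6) gives $e(z)-e(y)\le\Lambda hy^{1-\beta}$. By (7),
$$y-z\le\Lambda hy^2/\beta.$$

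Take $h=\lceil K^{1/6}\rceil$, and cut the list into $\lceil K/h\rceil$ such runs. At most $K/h^2$ runs have $y>h^2/K$, and together they contain at most $K/h$ coalitions. In every other run,
$$y-z\le\frac{\Lambda h^5}{\beta K^2}<\frac cK,$$
provided that $K$ exceeds a constant $K_0$. Such a run contains at most one large coalition. Together with Step 1, this shows that $K\le K_0$ or
$$K\le J+2K/h+1\le J+2K^{5/6}+1.$$
Hence $K\le(1+o(1))J$, which is the upper bound.

**Step 3: the lower bound for $\beta<1$.** Let $N=R_1\supset\dots\supset R_{K+1}=\emptyset$ be the successive sets of remaining firms, and let $r_k=n_{R_k}$. Put $\theta=1+1/\beta$ and $\mu=\lambda(1-2^{-\beta})/2$. Fix $\epsilon\in(0,1/4]$ with $4(2\epsilon)^\beta\le\mu$, and let
$$\omega=\epsilon\Big(\frac{\mu}{\Lambda K^\beta}\Big)^{1/(1-\beta)}\le\epsilon.$$
We claim that, for $k\le K$,
$$\epsilon r_k^\theta\ge\Lambda/m\quad\Longrightarrow\quad r_{k+1}\ge\omega r_k^\theta.\tag{10}$$

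Write $R=R_k$, $r=r_k$, and $\ell=\min R$. The claim is immediate if $r_{k+1}>r/2$. Otherwise the proposer's coalition $S$ holds at least half of the data of $R$, so $u_\ell(P_R)\ge u_j(P_R)$ for all $j\in R$.

Every firm holds at most $\Lambda/m\le\epsilon r^\theta\le r/4$ data. Adding firms one by one, we can thus choose $Y\subseteq R\setminus\{\ell\}$ with $y=n_Y\in[\epsilon r^\theta,2\epsilon r^\theta]$. In particular, $y\le r/2$. Let $Q=\{R\setminus Y\}\cup P_Y$. All members of $R\setminus Y$ have the same payoff in $Q$, so Lemma 2 gives $u_\ell(P_R)\ge u_\ell(Q)$.

We compare both sides with $u_\ell(\{R\})=-(1-\rho|R|)e(r)$. Since $(1-\rho|S|)e(n_S)\ge(1-\rho|R|)e(r)$, inequality (6) gives
$$u_\ell(P_R)-u_\ell(\{R\})\le\rho T(P_{R_{k+1}})\le\Lambda K^\beta r_{k+1}^{1-\beta}.$$
In $Q$, the firms of $Y$ have error at least $e(y)$, and the other firms have error at least $e(r)$. By (5) and (7),
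$$\begin{aligned}u_\ell(Q)-u_\ell(\{R\})&\ge\rho|Y|\big(e(y)-e(r)\big)-\big(e(r-y)-e(r)\big)\\&\ge2\mu y^{1-\beta}-4yr^{-1-\beta}\ \ge\ \mu y^{1-\beta}.\end{aligned}$$
The last step uses $y^\beta\le(2\epsilon)^\beta r^{1+\beta}$. Thus $\Lambda K^\beta r_{k+1}^{1-\beta}\ge\mu(\epsilon r^\theta)^{1-\beta}$, which proves (10).

Since $r_{K+1}=0$, the premise of (10) fails for some first index $k\le K$. Iterating (10) from $r_1=1$ up to this index, and using $\theta\ge2$, we get
$$\Lambda/m>\omega r_k^\theta\ge\omega^{1+\theta+\dots+\theta^{k-1}}\ge\omega^{\theta^K}.$$
So $K\ln\theta\ge\ln\ln(m/\Lambda)-\ln\ln(1/\omega)$. Here $\ln(1/\omega)=O(\ln 2K)$, and $K=O(\ln\ln m)$ by Step 2. The lower bound follows.

**Step 4: the lower bound for $\beta=1$.** Let $Y_s=\{m-s+1,\dots,m\}$ be the $s$ smallest firms, and define
$$w(s)=\rho s/n_{Y_s},\qquad \tau(s)=\rho T(P_{Y_s}).$$
The function $w$ is non-increasing and takes values in $[\lambda,\Lambda]$ by (5). A coalition $B$ with at least $s$ members contributes $\rho|B|/n_B\le w(|B|)\le w(s)$ to $\rho T$. We will estimate $\tau(m)$ from both sides.

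Let $s$ and $r\le m$ be integers with $1\le s\le r/2$. Apply Lemma 2 to $R=Y_r$ and $S=Y_r\setminus Y_s$. Every firm $j\in R$ has $u_j(P_R)\le-1/n_{Y_r}+\tau(r)$, so
$$\tau(r)\ge\tau(s)+\frac{\rho(r-s)}{n_S}-\frac{n_{Y_s}}{n_S\,n_{Y_r}}.$$
The middle term is at least $w(r)(1-s/r)\ge w(r)-\Lambda ms/r^2$. For the last term, we use $n_{Y_s}/n_{Y_r}\le s/r$ and $n_S\ge r/(2\Lambda m)$. This yields
$$\tau(r)\ge\tau(s)+w(r)-3\Lambda ms/r^2.\tag{11}$$

Fix $\epsilon\in(0,1)$, and let $H=\lfloor(1-\epsilon)\log_2\ln m\rfloor$. Then $m^{2^{-H}}\ge\exp((\ln m)^\epsilon)$, so for large $m$ we have $H\ge1$ and
$$m^{2^{-i}}\ge4\Lambda^3H^2\qquad\text{for all }0\le i\le H.\tag{12}$$
Define $s_i=\lceil Hm^{1-2^{-i}}\rceil$ for $0\le i<H$, and $s_H=m$. For $1\le i\le H$, we then have $s_i\ge Hm^{1-2^{-i}}$ and $s_{i-1}\le2Hm^{1-2^{1-i}}$. Hence $s_{i-1}\le s_i/2$ and $ms_{i-1}/s_i^2\le2/H$. Summing (11) along this sequence gives
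$$\tau(m)\ge\sum_{i=1}^Hw(s_i)-6\Lambda.$$

Suppose now that $K\le H$. By (9) and (12), for $2\le i<K$, the number of members of the coalition with data $z_{K-i}$ is at least
$$\frac{m\,z_{K-i}}{\Lambda}\ge\frac{m^{1-2^{-i}}}{2\Lambda^3K}\ge s_{i-1}.$$
This coalition contributes at most $w(s_{i-1})$ to $\tau(m)$. There are at most two other coalitions, and each contributes at most $\Lambda$. Therefore,
$$\tau(m)\le2\Lambda+\sum_{i=1}^Kw(s_i).$$
Comparing the two estimates gives $\lambda(H-K)\le8\Lambda$. So $K\ge H-8\Lambda/\lambda$ in all cases. Since $\epsilon$ was arbitrary, $K\ge(1-o(1))\log_2\ln m$. ∎

## B Extensions of the results

### B.1 Heterogeneous data and general learning curves

Let the error of a nonempty coalition be a function $E(S)$ that strictly decreases when a firm is added. Assume diminishing returns:
$$E(S)-E(S\cup\{j\})\ge E(S')-E(S'\cup\{j\})\qquad\text{for }\emptyset\ne S\subseteq S'\subseteq N\setminus\{j\}.$$
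This allows datasets that overlap or differ in quality. Put $\delta_j=E(N\setminus\{j\})-E(N)$ and $\Delta_j=E(\{j\})-E(N)$.

**Proposition 1.** *Let $\gamma>0$. If $\delta_j/\Delta_j>\kappa_m$ for all $j$, every firm strictly prefers $\{N\}$ to every other partition. If $\delta_j/\Delta_j<\kappa_m$ for some $j$, all other firms strictly gain from excluding $j$.*

*Proof.* Lemma 1 holds with $E(S)$ in place of $e(n_S)$. Let $i\in S\in P$ with $S\ne N$. Adding the missing firms to $S$ one at a time shows that $E(S)-E(N)\ge\sum_{j\notin S}\delta_j$. An outsider $j$ has error at most $E(\{j\})$. Hence
$$u_i(P)-u_i(\{N\})\le\big(1-(m-1)\rho\big)\sum_{j\notin S}(\kappa_m\Delta_j-\delta_j),$$
with equality when $|S|=m-1$. Both claims follow. ∎

For example, let $E(S)=e(n_S)$ for any strictly decreasing convex curve $e$. For fixed $n_N$, the ratio $\delta_j/\Delta_j$ increases with $n_j$, so the criterion is again a threshold on the smallest share. Replacing $e$ by a strictly increasing convex transformation of $e$ weakly lowers $\delta_m/\Delta_m$, by the chord inequality used for property 3. Thus property 3 of the full-sharing threshold extends, in weak form, to the curvature order of Pratt (1964).

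### B.2 Logit demand

Keep the costs of Section 3.2, but let the firms set prices and face the demand
$$q_i=\frac{\exp(-p_i)}{A+\sum_j\exp(-p_j)},\qquad A>0.$$
No restriction on $b>0$ is needed here.

**Proposition 2.** *There is a threshold $x\in(0,1/2)$, depending on the datasets only through $n_N$, with the following property. If $n_m/n_N>x$, every firm strictly prefers $\{N\}$ to every other partition. If $n_m/n_N<x$, all other firms strictly gain from excluding firm $m$.*

*Proof.* We use the usual aggregative form of this game (see Nocke and Schutz, 2018). The derivative of a firm's profit in its own price has the sign of $1/(1-q_i)-(p_i-c_i)$, which is strictly decreasing in $p_i$. Best responses are therefore characterized by $p_i-c_i=1/(1-q_i)$.

Let $\sigma:\mathbb R\to(0,1)$ be the increasing inverse of $q\mapsto\ln q+1/(1-q)$, and let $z=\ln(A+\sum_j\exp(-p_j))$. In equilibrium, $q_i=\sigma(-c_i-z)$ and
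$$A\exp(-z)+\sum_j\sigma(-c_j-z)=1.$$
The left-hand side is strictly decreasing in $z$, so the equilibrium is unique. The profit $q_i/(1-q_i)$ increases with $-c_i-z$.

Let $c^0$ and $z^0$ be the values under $\{N\}$, and put $v=-c^0-z^0$ and $q_0=A\exp(-z^0)$. Suppose that a partition raises the costs by $d_1,\dots,d_m$. Firm $i$ loses exactly when $z>z^0-d_i$, that is, when
$$q_0\big(\exp(d_i)-1\big)-\sum_j\big(\sigma(v)-\sigma(v+d_i-d_j)\big)>0,\tag{13}$$
and it gains when this expression is negative.

Take $\delta$ and $\Delta$ from Appendix A.3. If $k\ge1$ firms are outside the coalition of $i$, then $d_i\ge kb\delta$, all $d_j\le b\Delta$, and only the $k$ outsiders contribute to the sum. So the left-hand side of (13) is at least $k\Psi$, where
$$\Psi=q_0\big(\exp(b\delta)-1\big)-\sigma(v)+\sigma(v+b\delta-b\Delta).$$
Equality holds when firm $m$ is the only outsider. For fixed $n_N$, the quantity $\Psi$ is continuous and strictly increasing in $n_m/n_N$, negative near $0$, and positive at $1/2$. Its root is the required threshold. ∎

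### B.3 Offers that cannot be repeated

Suppose that each offer can be made only once, and that the proposer may also discard an unused offer without making it. Lemma 2 still holds, and hence so do Theorems 1 and 2.

To see this, let $f(\mathcal A)$ be the proposer's final coalition when the set of unused offers is $\mathcal A$, and let $\mathcal A_0$ be the set of all offers. Because offers can be discarded, no $f(\mathcal A)$ is ranked above $f(\mathcal A_0)$. Take an offer $S$ that the proposer strictly prefers to $f(\mathcal A_0)$. Then $S$ must be rejected whenever it is made.

We claim that $f(\mathcal A\cup\{S\})=f(\mathcal A)$ for all $\mathcal A\not\ni S$, and argue by induction on $|\mathcal A|$. At $\mathcal A\cup\{S\}$, making or discarding $S$ leads to $f(\mathcal A)$. By the induction hypothesis, every other move has the same result as at $\mathcal A$. This proves the claim.

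In particular, $S$ is rejected at $\mathcal A_0$, where a rejection leads to $f(\mathcal A_0\setminus\{S\})=f(\mathcal A_0)$. So some member of $S$ prefers $P_R$ to $\{S\}\cup P_{R\setminus S}$. For all other offers, the proposer itself satisfies the inequality of Lemma 2. ∎
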